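# Best attainable rates for the memory parameter when the slowly varying factor is analytic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the estimation of the memory parameter $\alpha$ of a Gaussian process with spectral density $x^{-\alpha}L(x)$. If one only knows that $|xL'(x)/L(x)|\le\rho/\log(1/x)$ near zero, the minimax risk is equivalent to $\rho/\log n$. The usual slowly varying functions are, however, holomorphic in $u=\log(1/x)$, and we determine what this information is worth. Holomorphy in a region of width $o(u/\log u)$ changes nothing, not even the constant. Holomorphy in a sector of half-angle $\theta$ replaces $\log n$ by $(\log n)^{1+2\theta/\pi}$. We find the exact constant, which involves the norm of a fractional integration operator. For the half-plane the risk is equivalent to $\pi^3\rho/(2\log^2n)$. A weighted sum of log-periodogram ordinates attains the bound, and not knowing $\theta$ costs exactly a factor 2.

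## 1 Introduction

Let $X_1,\dots,X_n$ be observations of a centred stationary Gaussian process with autocovariances $\int_{-\pi}^{\pi}e^{ikx}f(x)\,dx$. Suppose that
$$f(x)=|x|^{-\alpha}L(x),$$
where $|\alpha|<1$ and $L$ is slowly varying at zero. How well the memory parameter $\alpha$ can be estimated depends on what is known about $L$.

When $L(x)=L(0)+O(x^\beta)$ with $L(0)>0$ and $\beta\le2$, the minimax error has order $n^{-\beta/(2\beta+1)}$ (Giraitis, Robinson and Samarov, 1997). It is attained by the GPH log-periodogram regression of Geweke and Porter-Hudak (1983) and Robinson (1995). Further smoothness gives faster rates (Andrews and Guggenberger, 2003), and analyticity gives an almost parametric one (Iouditsky, Moulines and Soulier, 2001). In all these results $L$ has a finite positive limit at zero.

Soulier (2010) removed this restriction, following the work of Drees (1998) on the tail index. He assumed only that $\eta(x)=xL'(x)/L(x)$ is dominated by a slowly varying envelope $\eta^*$. Under a mild condition he obtained the exact asymptotic minimax risk and showed that the GPH estimator attains it. For $\eta^*(x)\sim\rho/\log(1/x)$ this risk is $\rho/\log n$. Robinson (2014) computed the order of the GPH bias for several particular factors $L$. We know of no published improvement of the logarithmic rate over a nonparametric class containing these factors.

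In Soulier's lower bound, $\eta$ jumps near the lowest observable frequency. His examples, which are powers of logarithms and iterated logarithms, look very different: they are holomorphic functions of $\log(1/x)$ in wide sectors. It is therefore natural to ask how regular $L$ must be before the bound can be beaten, and by how much it can then be beaten.

We answer in terms of the complex domain to which $u\mapsto\eta(e^{-u})$ extends while remaining under its envelope. For $\eta^*(x)\sim\rho/\log(1/x)$, the minimax risk is equivalent to
$$
\begin{cases}
e^{-2c/\pi}\,\rho/\log n &\text{if the half-width of the domain at } u \text{ is } \{c+o(1)\}\,u/\log u,\\
C_\theta\,\rho/(\log n)^{1+2\theta/\pi} &\text{if the domain is the sector } |\arg z|<\theta .
\end{cases}\tag{1}
$$
We identify $C_\theta$; in particular $C_{\pi/2}=\pi^3/2$. The results cover every envelope that is regularly varying in $\log(1/x)$, and they allow an additional short memory factor which need not be analytic.

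The mechanism is the following. In the variable $u$, the parameter $\alpha$ is the limit at infinity of the slope of $\log f$. The sample reveals this slope, with an error exponentially small in $\log n$, on an interval of length about $\log n$. The problem is thus one of analytic continuation from inexact data.

Continuation to interior points is a classical subject; see Demanet and Townsend (2019), Grabovsky and Hovsepyan (2021), and Trefethen (2020), who stresses how badly strips behave. Batenkov, Demanet and Mhaskar (2019) use weighted potential theory, as we do, to handle a noise level that varies exponentially. Here the target is a boundary point. After rescaling, the unobservable perturbations become multiples of a singular inner function, and the constant follows from the interpolation theorem of Sarason (1967). Extremal problems of this kind also occur in the control of systems with delay (Foias, Tannenbaum and Zames, 1986).

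Section 2 introduces the classes and proves the lower bound. Section 3 constructs an estimator which attains it. Section 4 treats an unknown angle. The lemmas are stated and proved in Section 5.

## 2 Lower bound

We write $N=\log n$ and $\mathbb C_+=\{\operatorname{Re}s>0\}$. Complex powers are principal. The letter $C$ denotes constants which depend neither on $n$ nor on the spectral density.

As in Soulier (2010), $SV(\eta^*)$ is the set of even positive functions of the form $L(x)=L(\pi)\exp\{-\int_x^\pi \eta(y)y^{-1}dy\}$, $0<x\le\pi$, with $\eta$ measurable and $|\eta|\le\eta^*$. We fix $\delta\in(0,1)$, $K>0$, $x_*\in(0,\pi]$, and a positive nondecreasing function $\eta^*$ on $(0,\pi]$ with $\eta^*(0+)=0$. We assume throughout that
$$\omega(u)=\eta^*(x_*e^{-u}),\qquad u\ge0,$$
is regularly varying at infinity with index $-\gamma\le0$.

**Definition 1.** Let $\Omega$ be a complex domain containing $(0,\infty)$, and let $\beta\in(0,\infty]$. The class $\mathcal F(\Omega)$ consists of the spectral densities $f(x)=|x|^{-\alpha}L(x)\tilde L(x)$ such that:

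- $|\alpha|\le\delta$;
- $L\in SV(\eta^*)$, and $H(u)=\eta(x_*e^{-u})$ extends holomorphically to $\Omega$ with $|H(z)|\le\omega(|z|)$;
- $\tilde L\in SV(Kx^\beta)$ if $\beta<\infty$, and $\tilde L\equiv1$ if $\beta=\infty$.

The minimax risk is $R_n(\Omega)=\inf_{\hat\alpha_n}\sup_{f\in\mathcal F(\Omega)}\mathbb E_f|\hat\alpha_n-\alpha|$.

The index $\alpha=\alpha(f)$ is determined by $f$. If $\tilde\eta$ is the function associated with $\tilde L$, then at $x=x_*e^{-u}$,
$$\frac{d}{du}\log f(x_*e^{-u})=\alpha-\eta(x)-\tilde\eta(x)\quad\text{a.e.}\tag{2}$$

We consider two kinds of domains.

- A *sector* is $S_\theta=\{z\ne0:|\arg z|<\theta\}$ with $0<\theta\le\pi$. We then put $a=2\theta/\pi$ and $\sigma=a\gamma$.
- A *thin domain of width* $c\in[0,\infty)$ is $\{z\ne0:|\arg z|<\vartheta(|z|)\}$, where $\vartheta:(0,\infty)\to(0,\pi]$ is continuous and $\vartheta(r)\log r\to c$ as $r\to\infty$.

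Two constants appear for sectors. The first is the norm $\|V^\sigma\|$ on $L^2(0,1)$ of the operator
$$V^\sigma\varphi(t)=\frac1{\Gamma(\sigma)}\int_0^t(t-y)^{\sigma-1}\varphi(y)\,dy,\qquad V^0=\mathrm{Id}.$$
It is classical that $\|V^1\|=2/\pi$.

The second constant reflects the accuracy of the data, which at $u=tN$ is roughly $n^{-q(t)}$, where
$$q(t)=\min\{\beta t,(1-t)/2\}\quad(0<t\le1),\qquad q(t)=0\quad(t>1).$$
The two branches meet at $t_0=1/(2\beta+1)$, with $t_0=0$ if $\beta=\infty$. For a positive measure $\nu$ on $(0,1]$, possibly infinite, put
$$U^\nu(w)=\int\log\Big|\frac{w+y}{w-y}\Big|\,\nu(dy),\qquad m(\nu)=2\int y\,\nu(dy).$$
Thus $U^\nu$ is the Green potential of $\nu$ in $\mathbb C_+$. Call $\nu$ *admissible* if $U^\nu(w)\ge Q(w):=q(w^a)$ for $0<w\le1$, and define
$$\lambda=\inf\{m(\nu):\nu\text{ admissible}\}.\tag{3}$$
Lemma 2 shows that $0<\lambda<\infty$, and that
$$\lambda=\frac{a}{\pi(1+a)}\left(\frac{\Gamma(\frac{1+a}2)}{\sqrt\pi\,\Gamma(1+\frac a2)}\right)^{1/a}\ \text{ if }\beta=\infty,\qquad 
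\lambda=\frac{t_0}{2\pi}\cot\frac{\pi t_0}2\ \text{ if }a=1,\ \beta<\infty.\tag{4}$$
Finally, set
$$\psi_n=\begin{cases}e^{-2c\gamma/\pi}\,\omega(N)&\text{for a thin domain of width }c,\\[4pt]
\dfrac{\omega(N^{1+a})}{\lambda^\sigma\|V^\sigma\|}&\text{for the sector }S_\theta .\end{cases}\tag{5}$$

**Theorem 1.** *If $\Omega$ is a sector or a thin domain, then $\liminf_{n\to\infty}\psi_n^{-1}R_n(\Omega)\ge1$.*

**Example 1.** Half-strips and parabolic regions are thin of width $0$. For them $\psi_n=\omega(N)$, which is Soulier's risk for the whole of $SV(\eta^*)$. The half-strip $|\operatorname{Im}z|<\pi$ corresponds to functions $\eta$ which are holomorphic in $x$ on a slit disc. So analyticity in the frequency itself is of no help.

**Example 2.** Let $\omega(u)\sim\rho/u$ and $\theta=\pi/2$. Then
$$\psi_n\sim\frac{\pi^3\rho}{2\log^2n}\quad(\beta=\infty),\qquad 
\psi_n\sim\pi^2(2\beta+1)\tan\Big(\frac{\pi}{4\beta+2}\Big)\frac{\rho}{\log^2n}\quad(\beta<\infty).$$
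The factor $\tilde L$ has no effect on $\psi_n$ for thin domains, but here it enters the constant.

**Example 3.** Let $\theta<\pi$. For $u_*>0$, the set $u_*+S_\theta$ lies in $S_\theta\cap\{|z|\ge u_*\sin\theta\}$. By taking $x_*$ small, it is therefore enough to check holomorphy and the envelope for large $|z|$.

Thus $L(x)=\log^{\pm\rho}(1/x)$ near zero is covered for every $\theta<\pi$, with $\omega(u)\sim\rho/u$. So is $L(x)=\log\log(1/x)$, with $\omega(u)\sim1/(u\log u)$. The process behind Soulier's "horror plot" has autocovariance $1/(1+|k|)$, hence
$$2\pi f(x)=-2\cos x\,\log\{2\sin(x/2)\}+(\pi-x)\sin x-1 .$$
It is covered with $L(x)=2\log(1/x)-1$ near zero and $\beta=1$. In these cases, for any $\varepsilon>0$, a suitable choice of $\theta$ gives $\psi_n=O(\log^{-3+\varepsilon}n)$.

**Example 4.** A superposition of independent components with different memory parameters has $f(x)=\int x^{-y}\mu(dy)$. Suppose that $\mu$ is a finite measure on $[-\delta,\alpha]$ and that $\mu([\alpha-t,\alpha])$ is regularly varying at $t=0$ with index $\rho>0$.

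Then $\mathcal L(z)=L(e^{-z})=\int e^{-(\alpha-y)z}\mu(dy)$. By Karamata's Abelian theorem and Vitali's theorem, $\mathcal L(rz)/\mathcal L(r)\to z^{-\rho}$ locally uniformly on $\mathbb C_+$ as $r\to\infty$. Hence $-\mathcal L'(z)/\mathcal L(z)\sim\rho/z$ at infinity in each $S_\theta$ with $\theta<\pi/2$. Each such density therefore belongs to a class with $\psi_n=O(\log^{-2+\varepsilon}n)$.

**Proof of Theorem 1.** We shall construct numbers $\alpha_n>0$, with $\lim\alpha_n/\psi_n$ arbitrarily close to 1, and holomorphic functions $E_n$ on $\Omega$. These functions will be real on $(0,\infty)$ and uniformly bounded. For some $\epsilon>0$ and all large $n$ they will satisfy
$$\alpha_n|E_n(z)|\le\omega(|z|),\qquad z\in\Omega,\tag{6}$$
$$|1-E_n(tN)|\le Ce^{-N\{q(t)+\epsilon\}},\qquad 0<t\le1+\epsilon.\tag{7}$$

Suppose this done, and define
$$h_n=\alpha_n(1-E_n),\qquad g_n(u)=\int_{t_0N}^{\max(u,t_0N)}h_n(y)\,dy,\qquad f_n^\pm(x_*e^{-u})=e^{\pm g_n(u)}.\tag{8}$$
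The density $f_n^+$ satisfies (2) with $\alpha=\alpha_n$ and the following choices: $H=\alpha_nE_n$; $\eta=\alpha_n$ on $[x_*,\pi]$; and $\tilde\eta(x_*e^{-u})=h_n(u)\mathbf 1_{\{0<u<t_0N\}}$. If $\beta<\infty$, then (7) gives $|\tilde\eta(x)|\le Cn^{-\epsilon}x^\beta$. Hence $f_n^\pm\in\mathcal F(\Omega)$ for large $n$, with memory parameters $\pm\alpha_n$.

By Lemma 1, both laws approach that of white noise in total variation. So every estimator satisfies
$$\mathbb E_{f_n^+}|\hat\alpha_n-\alpha_n|+\mathbb E_{f_n^-}|\hat\alpha_n+\alpha_n|\ge2\alpha_n\{1-o(1)\},$$
which proves the theorem.

Both constructions use the map $\chi_\kappa(B)=(1-B)/\{1-(1-\kappa)B\}$, where $0<\kappa<1$. It sends the unit disc onto the disc with diameter $[0,2/(2-\kappa)]$. For $|B|\le1$ we therefore have
$$|\chi_\kappa(B)|\le1+\kappa,\qquad|\chi_\kappa(B)|\le|1-B|/\kappa,\qquad|1-\chi_\kappa(B)|\le|B|.\tag{9}$$

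*Thin domains.* Fix $c'>c$ and $\epsilon\in(0,1/2)$. Put $p=\pi\log N/(2c')$, $N'=(1+\epsilon)N$, and
$$B_n(z)=\{1+(N'/z)^p\}^{-\lceil2N\rceil},\qquad E_n=\chi_\epsilon(B_n).$$
Let $n$ be large and $z\in\Omega$. If $|z|\le N'/2$, then $|(N'/z)^p|\ge2$. If $|z|>N'/2$, then $p|\arg z|<\pi/2$. In both cases $|1+(N'/z)^p|\ge1$, so $B_n$ is holomorphic and bounded by 1. On $(0,N']$ we have $|1-E_n|\le B_n\le e^{-N}$, which gives (7).

Let $T'=(1+\epsilon)e^{2c'/\pi}N'$, so that $(N'/T')^p=(1+\epsilon)^{-p}/N$. For $|z|\ge T'$,
$$|E_n(z)|\le\epsilon^{-1}\lceil2N\rceil(N'/|z|)^p\le3\epsilon^{-1}(1+\epsilon)^{-p}(T'/|z|)^p\le\omega(|z|)/\omega(T').$$
The last step follows from Potter's bounds, since $p\to\infty$. For $|z|\le T'$ we have $|E_n|\le1+\epsilon$ and $\omega(|z|)\ge\omega(T')$. So (6) holds with $\alpha_n=\omega(T')/(1+\epsilon)$. The limit of $\alpha_n/\psi_n$ tends to 1 as $\epsilon\downarrow0$ and $c'\downarrow c$.

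*Sectors.* Put
$$T=N^{1+a},\qquad s=(T/z)^{1/a},\qquad W_n(r)=\omega(Tr^{-a})/\omega(T).\tag{10}$$
The map $z\mapsto s$ sends $S_\theta$ conformally onto $\mathbb C_+$, and sends $tN$ to $Nt^{-1/a}$. Moreover $\omega(|z|)=\omega(T)W_n(|s|)$. We regard functions of $z$ as functions of $s$.

Fix $\ell>\lambda$, numbers $v'>v>\ell^\sigma\|V^\sigma\|$, and an integer $k\ge\sigma+3$. Take $B_n$ from Lemma 3(i), take $\kappa$, $G$ and $E$ from Lemma 4(ii), and set
$$E_n=\chi_\kappa(B_n)^k\,(1-B_nG).$$
By (9) and these lemmas, $|1-E_n|\le C|B_n|$, which gives (7). They also give
$$|E_n(s)|\le C\min(1,|s|^k),\qquad E_n\to E\text{ uniformly on bounded subsets of }\mathbb C_+,\qquad|E(s)|\le v|s|^\sigma.\tag{11}$$
If $\sigma=0$, then moreover $|E_n|\le v$. Lemma 5(ii) now yields $|E_n(s)|\le v'W_n(|s|)$ for large $n$. This is (6) with $\alpha_n=\omega(T)/v'$. Finally, $\alpha_n/\psi_n=\lambda^\sigma\|V^\sigma\|/v'$ can be taken arbitrarily close to 1. ∎

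## 3 Upper bound

The GPH estimator reaches Soulier's bound using a narrow band of very low frequencies. Our estimator is also linear in the log-periodogram, but it draws on frequencies $n^{-t}$ with $t$ ranging over $(0,1)$.

It is convenient to use a Kolmogorov–Zurbenko taper (Zurbenko, 1986). Let $J=\lceil N^2\rceil$ and $n'=\lfloor n/J\rfloor$. Define weights $b_t\ge0$ by
$$D(x)=\sum_{t=1}^nb_te^{itx}\ \propto\ e^{ix}\big(1+e^{ix}+\dots+e^{i(n'-1)x}\big)^J,\qquad\int_{-\pi}^\pi|D|^2=1 .$$
Put $x_j=4\pi j/n'$ and $d_j=\sum_tb_tX_te^{-itx_j}$.

For each integer $i$ with $\sqrt N\le i/N\le N-\sqrt N$, let $\mathcal J_i$ be the set of $j\ge1$ such that $i/N\le\log(x_*/x_j)<(i+1)/N$. Its cardinality $m_i$ has exact order $ne^{-i/N}/N^3$. With $\gamma_{\rm E}$ denoting Euler's constant, define
$$Y_i=\gamma_{\rm E}+\frac1{m_i}\sum_{j\in\mathcal J_i}\log|d_j|^2,\qquad A_i(f)=\frac1{m_i}\sum_{j\in\mathcal J_i}\log f(x_j),\qquad\tau_i=\frac{e^{\sqrt N}}{(ne^{-i/N})^{1/2}}.$$
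By Lemma 6, for large $n$ the event
$$|Y_i-A_i(f)|\le\tau_i\quad\text{for all }i\tag{12}$$
has probability at least $1-e^{-\sqrt N}$.

We choose the weights by the standard convexity argument of optimal recovery (Micchelli and Rivlin, 1977; Donoho, 1994). Let
$$\bar\alpha(y)=\sup\{\alpha(f):f\in\mathcal F(\Omega),\ |y_i-A_i(f)|\le\tau_i\text{ for all }i\},\qquad\Delta_n=\bar\alpha(0).$$
The set $\{\log f:f\in\mathcal F(\Omega)\}$ is convex and symmetric, and $\alpha$ and the $A_i$ are linear in $\log f$. Hence $\bar\alpha$ is concave. It is finite near $0$, as one sees by taking $f\equiv1$. Let $(w_{n,i})_i$ be a supergradient of $\bar\alpha$ at $0$, and define
$$\hat\alpha_n=\sum_iw_{n,i}Y_i,\quad\text{truncated to }[-\delta,\delta].$$
Apply the inequality $\bar\alpha(y)\le\Delta_n+\sum_i w_{n,i}y_i$ to the pairs $(f,Y)$ and $(1/f,-Y)$. This shows that
$$|\hat\alpha_n-\alpha|\le\Delta_n\quad\text{on the event (12)}.\tag{13}$$

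**Theorem 2.** *If $\Omega$ is a sector or a thin domain, then $\limsup_n\Delta_n/\psi_n\le1$, and*
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F(\Omega)}\psi_n^{-2}\,\mathbb E_f(\hat\alpha_n-\alpha)^2\le1 .$$

Together with Theorem 1 and the Cauchy–Schwarz inequality, this gives the main result.

**Corollary 1.** *If $\Omega$ is a sector or a thin domain, then $R_n(\Omega)\sim\psi_n$. The minimax root mean squared error is also equivalent to $\psi_n$.*

**Remark 1.** The weights solve a deterministic convex problem, but we have no closed form for them. The results are asymptotic, and we make no claim about moderate sample sizes. For instance, $\pi^3\rho/(2\log^2n)$ falls below $\rho/\log n$ only when $n$ exceeds about $5\cdot10^6$.

**Proof of Theorem 2.** By (13), the quadratic risk is at most $\Delta_n^2+4e^{-\sqrt N}$. Since $\psi_n\ge N^{-C}$, it suffices to bound $\Delta_n$. We therefore consider $f\in\mathcal F(\Omega)$ such that
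$$|A_i(f)|\le\tau_i\quad\text{for all }i,\tag{14}$$
and we write $h=\alpha-H$.

*Sectors.* Suppose that $\Delta_n>A\,\omega(T)$ along a subsequence, for some $A>0$. The class and condition (14) are preserved when $\log f$ is multiplied by a number in $[0,1]$. So along this subsequence there are densities satisfying (14) with $\alpha=A\,\omega(T)$ exactly.

In the variable (10), let $F_n(s)=h(z)/\omega(T)$. Then $|A-F_n(s)|\le W_n(|s|)$. By Lemma 5(i) there is a constant $C_1\ge1$ such that $\Phi_n=F_n/\{C_1(1+s)^{\sigma+1}\}$ is bounded by 1.

Fix $\ell\in(0,\lambda)$. Since $1/\omega(T)=e^{o(N)}$, Lemma 7(ii) shows that $\Phi_n$ satisfies the hypothesis of Lemma 3(ii) for large $n$. Hence
$$|F_n(s)|\le C_1|1+s|^{\sigma+1}\exp\Big\{-\frac{\ell\operatorname{Re}s}{(1+|s|/N)^2}\Big\}.$$
By Montel's theorem, a further subsequence converges to a function $e^{-\ell s}G(s)$, where $G$ has polynomial growth and $|A-e^{-\ell s}G(s)|\le|s|^\sigma$. Lemma 4(i) gives $A\ell^\sigma\|V^\sigma\|\le1$. Letting $\ell\uparrow\lambda$ proves the claim.

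*Thin domains.* Fix $\epsilon\in(0,1/4)$. Lemma 7(i) gives $\Delta_n\le\omega((1-2\epsilon)N)\{1+o(1)\}$, which settles the case $c=0$.

Now let $0<c'<c$, $p=\pi\log N/(2c')$ and $w_1=N^{1-\epsilon}$. Consider the variable $w$ defined by $z=(1-\epsilon)Nw^{1/p}$, on the half-annulus
$$\mathcal D=\{w\in\mathbb C_+:1/3<|w|<3w_1\}.$$
For large $n$ and $w\in\overline{\mathcal D}$ we have $N/2\le|z|\le CN$ and $|\arg z|\le c'/\log N$, so $z\in\Omega$. Thus $\Phi(w)=h(z)/\{|\alpha|+\omega(N/2)\}$ is bounded by 1 on $\overline{\mathcal D}$. By Lemma 7(ii), $|\Phi|\le e^{-c_1N}$ on $[1/3,1]$ for some $c_1>0$.

Write $w=(\zeta+1/\zeta)/2$ with $|\zeta|\le1$. Then $0\le\operatorname{Re}\zeta\le\min\{\operatorname{Re}w,\operatorname{Re}(1/w)\}$ on $\overline{\mathcal D}$. It follows that
$$\Psi(w)=\operatorname{Re}\Big(\zeta-\frac1{9w}-\frac{w}{9w_1^2}\Big)$$
is nonpositive on $\partial\mathcal D$. It is also continuous, at most 1, and harmonic off $[1/3,1]$. The maximum principle gives $\log|\Phi|\le-c_1N\Psi$ in $\mathcal D$.

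Since $\Psi(w_1)\ge(\frac12-\frac29)/w_1$, we obtain $|\Phi(w_1)|\le\exp(-c_1N^\epsilon/4)$. The point $w_1$ corresponds to $z_1=(1-\epsilon)e^{2c'(1-\epsilon)/\pi}N$. Therefore, uniformly in $f$,
$$|\alpha|\le|H(z_1)|+|h(z_1)|\le\omega(z_1)+o(1)\{|\alpha|+\omega(N/2)\}.$$
Letting $\epsilon\downarrow0$ and $c'\uparrow c$ completes the proof. ∎

## 4 Choice of the angle

The angle $\theta$ plays the part of a smoothness index, and it will rarely be known. In this section $\eta^*,x_*,\beta,K$ and $\delta$ remain given, and we write $\psi_n(\theta)$, $\Delta_n(\theta)$ and $\hat\alpha_n(\theta)$. The next result shows that adaptation to $\theta$ leaves the rate unchanged and, when $\gamma>0$, exactly doubles the constant.

**Theorem 3.** *(i) There are estimators $\tilde\alpha_n$, not depending on $\theta$, such that for every $\theta\in(0,\pi]$,*
$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal F(S_\theta)}\psi_n(\theta)^{-1}\,\mathbb E_f|\tilde\alpha_n-\alpha|\le2 .$$

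*(ii) Let $\gamma>0$ and $\theta<\pi$. Suppose that the maximal risk of $\check\alpha_n$ over $\mathcal F(S_{\theta'})$ is $O(\psi_n(\theta'))$ for angles $\theta'>\theta$ arbitrarily close to $\theta$. Then*
$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F(S_\theta)}\psi_n(\theta)^{-1}\,\mathbb E_f|\check\alpha_n-\alpha|\ge2 .$$

**Proof.** (i) We intersect confidence intervals, in the manner of Lepski (1990) and Goldenshluger and Nemirovski (1997). Let $I_\theta$ be the intersection of $[-\delta,\delta]$ with the closed intervals $\hat\alpha_n(\theta')\pm\Delta_n(\theta')$, over all rational $\theta'\in(0,\theta)$. By compactness there is a largest $\hat\theta\in[0,\pi]$ with $I_{\hat\theta}\ne\emptyset$. Let $\tilde\alpha_n$ be the midpoint of $I_{\hat\theta}$.

If $f\in\mathcal F(S_\theta)$ and (12) holds, then $\alpha\in I_\theta$ by (13). Hence $\hat\theta\ge\theta$ and $\tilde\alpha_n\in I_\theta$, so that
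$$|\tilde\alpha_n-\alpha|\le2\inf_{\theta'<\theta}\Delta_n(\theta').$$
This infimum equals $\Delta_n(\theta)$. To see this, fix $n$, let $\theta_l\uparrow\theta$, and choose $f_l\in\mathcal F(S_{\theta_l})$ satisfying (14) with $\alpha(f_l)\ge\Delta_n(\theta_l)-1/l$. Condition (14) keeps $\log f_l(\pi)$ bounded. Along a subsequence, $\log f_l(\pi)$ and $\alpha(f_l)$ converge, $H_l$ converges locally uniformly on $S_\theta$, and $\eta_l,\tilde\eta_l$ converge weak-\* in $L^\infty$. Then $f_l$ converges pointwise to a member of $\mathcal F(S_\theta)$ which satisfies (14) and has memory parameter $\lim\alpha(f_l)$. Theorem 2 and Lemma 6 now give (i).

(ii) Keep the notation of the sector construction in Theorem 1. Let $\xi$ and $r_1$ be given by Lemma 5(ii) for $v$, $v'$ and the constant $3C$, where $C$ is the constant in (11). For $\theta'>\theta$, put $b=\theta/\theta'$ and
$$\tilde E(z)=E\big((T/z)^{b/a}\big).$$
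This function is holomorphic on $S_{\theta'}$ and equals $E(s^b)$ on $S_\theta$.

Choose $\theta'$ as in the hypothesis, and so close to $\theta$ that:

- $kb\ge\sigma+2$;
- $vr^{\sigma b}\le vr^\sigma+\xi$ for $r\le r_1$;
- $|E(s^b)-E(s)|\le\xi/2$ for $s\in\mathbb C_+$ with $|s|\le r_1$.

The last condition can be met because $E$ is continuous on $\overline{\mathbb C}_+$. By (11) and Lemma 5(ii), applied with $r=(T/|z|)^{1/a}$, for large $n$ we have
$$\alpha_n|\tilde E|\le\omega(|z|)\ \text{ on }S_{\theta'},\qquad\alpha_n|2E_n-\tilde E|\le\omega(|z|)\ \text{ on }S_\theta.$$

Let $f_n^0\in\mathcal F(S_{\theta'})$ have $\alpha=0$, $H=-\alpha_n\tilde E$, $\eta=0$ on $[x_*,\pi]$, and $\tilde L\equiv1$. Put $f_n^1=f_n^0\,(f_n^+)^2$, with $f_n^+$ as in (8). This density has $\alpha=2\alpha_n$ and $H=\alpha_n(2E_n-\tilde E)$, and it belongs to $\mathcal F(S_\theta)$ for large $n$.

Since $\gamma>0$, we have $\psi_n(\theta')=o(\alpha_n)$. Hence $\check\alpha_n/\alpha_n\to0$ in probability under $f_n^0$. By Lemma 1, applied to $2h_n$, the same holds under $f_n^1$. The risk at $f_n^1$ is thus at least $\{2-o(1)\}\alpha_n$, and $\alpha_n/\psi_n(\theta)$ is arbitrarily close to 1. ∎

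## 5 Technical results

We use the following consequence of Pinsker's inequality, where $\|\cdot\|_F$ is the Frobenius norm:
$$\|\Sigma-I\|_F\le\tfrac12\quad\Longrightarrow\quad d_{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,I)\big)\le\|\Sigma-I\|_F.\tag{15}$$

**Lemma 1.** *Let $h_n$ be real continuous functions on $(0,\infty)$ such that $\sup|h_n|\to0$ and $|h_n(tN)|\le Ce^{-N\{q(t)+\epsilon\}}$ for $0<t\le1+\epsilon$. Define $g_n$ as in (8). Let $f_n^0$ be spectral densities whose logarithms are Lipschitz in $\log x$, with constants tending to $0$. Put $f_n^1(x)=f_n^0(x)e^{g_n(\log(x_*/x))}$. Then the total variation distance between the two laws of $(X_1,\dots,X_n)$ tends to $0$.*

*Proof.* We may assume $f_n^0(\pi)=1$. For $t_0N\le u\le(1+\epsilon)N$ we have $|h_n(u)|\le Cn^{-\epsilon}e^{(u-N)/2}$. The same bound then holds for $|g_n(u)|$, and it is $O(n^{-\epsilon/2})$. For all $u\ge0$, both $|g_n(u)|$ and $|\log f_n^0(x_*e^{-u})|$ are at most $o(1)(1+u)$. By Parseval's identity, the covariance matrices satisfy
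$$\|\Sigma_1-\Sigma_0\|_F^2\le2\pi n\int_{-\pi}^{\pi}(f_n^1-f_n^0)^2\le n^{-2\epsilon+o(1)}+Cn\int_{(1+\epsilon)N}^\infty e^{-\{1-o(1)\}u}du\le n^{-\epsilon+o(1)}.$$

A trigonometric polynomial $P$ with $n$ coefficients satisfies $|P|^2\le\frac n{2\pi}\int|P|^2$. So at least half of $\int|P|^2$ comes from $|x|\ge1/n$, where $f_n^0\ge n^{-o(1)}$. Hence $\|\Sigma_0^{-1}\|\le n^{o(1)}$. Now apply (15) to $\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$. ∎

For $0<\kappa\le1$, let $\nu_\kappa$ be the sum of unit masses at the points $\kappa2^{-j}$, $j\ge0$. Every $w\in(0,2\kappa]$ lies in $[y,2y]$ for one of these points $y$. Therefore
$$m(\nu_\kappa)=4\kappa,\qquad U^{\nu_\kappa}\ge\log3>1\ \text{ on }(0,2\kappa].\tag{16}$$

**Lemma 2.** *Let $\Lambda(r)=\frac2\pi\int_0^rQ(w)\,w\,(r^2-w^2)^{-1/2}dw$. Then $0<\max_{0<r\le1}\Lambda(r)\le\lambda\le4$. If $\beta=\infty$ or $a\le1$, then $\lambda=\max_{0<r\le1}\Lambda(r)$. In particular, (4) holds.*

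*Proof.* The measure $\nu_1$ is admissible, so $\lambda\le4$. Let $\mu_r$ have density $\frac2\pi w(r^2-w^2)^{-1/2}$ on $(0,r)$. Then $m(\mu_r)=r^2$. The classical formula for the logarithmic potential of $w(r^2-w^2)^{-1/2}$ on $(-r,r)$ gives, for $y>0$,
$$U^{\mu_r}(y)=2\Big\{y-\sqrt{(y^2-r^2)_+}\Big\}=2\int_0^{\min(r,y)}\frac{t\,dt}{\sqrt{y^2-t^2}}\le2y .$$
For admissible $\nu$, symmetry of the kernel yields $m(\nu)\ge\int U^{\mu_r}d\nu=\int U^\nu d\mu_r\ge\Lambda(r)$. This proves the first assertion.

For the second we superpose the measures $\mu_r$, a standard device in weighted potential theory (Saff and Totik, 1997; Buyarov and Rakhmanov, 1999). Let
$$M(r)=\frac2\pi\Big\{\frac{Q(0+)}r+\int_0^r\frac{Q'(w)\,dw}{\sqrt{r^2-w^2}}\Big\}.$$
Integration by parts gives $\Lambda'(r)=rM(r)$. Abel's inversion formula gives
$$Q(y)=\int_0^y\frac{tM(t)\,dt}{\sqrt{y^2-t^2}},\qquad0<y\le1.\tag{17}$$
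If $\beta=\infty$, then
$$M(r)=\frac{1-c_ar^a}{\pi r},\qquad c_a=a\int_0^{\pi/2}\sin^{a-1}\phi\,d\phi=\frac{\sqrt\pi\,\Gamma(1+\frac a2)}{\Gamma(\frac{1+a}2)}.$$
If $\beta<\infty$, then
$$M(r)=\frac{2a}\pi r^{a-1}\int_0^{\pi/2}q'(r^a\sin^a\phi)\sin^{a-1}\phi\,d\phi,$$
and $q'$ is nonincreasing on $(0,1)$.

In both cases of the lemma there is therefore an $r_*$ such that the continuous function $M$ is positive and nonincreasing on $(0,r_*)$, and nonpositive on $[r_*,1]$. Here $r_*<1$, by (17) and $Q(1)=0$. Let $\nu=\frac12\int_0^{r_*}\mu_r\,(-dM(r))$. Tonelli's theorem and (17) give
$$U^\nu(y)=\int_0^{\min(r_*,y)}\frac{tM(t)\,dt}{\sqrt{y^2-t^2}}\ge Q(y),\qquad m(\nu)=\int_0^{r_*}tM(t)\,dt=\Lambda(r_*).$$
Thus $\lambda=\Lambda(r_*)$.

If $\beta=\infty$, then $r_*=c_a^{-1/a}$ and $\Lambda(r_*)=ar_*/\{\pi(1+a)\}$. If $a=1$ and $\beta<\infty$, write $t_0=r_*\sin\phi_0$. The equation $M(r_*)=0$ reads $\beta\phi_0=\frac12(\frac\pi2-\phi_0)$, so $\phi_0=\pi t_0/2$. Then
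$$\Lambda(r_*)=\frac{2r_*^2}\pi\int_0^{\pi/2}q'(r_*\sin\phi)\cos^2\phi\,d\phi=\frac{r_*^2}\pi\big(\beta+\tfrac12\big)\sin\phi_0\cos\phi_0=\frac{t_0}{2\pi}\cot\phi_0 .\qquad∎$$

**Lemma 3.** *(i) For each $\ell>\lambda$ there are $\epsilon>0$ and holomorphic functions $B_n$ on $\mathbb C_+$, real on $(0,\infty)$, with the following properties: $|B_n|\le1$; $|1-B_n(s)|\le C|s|$; $B_n(s)\to e^{-\ell s}$ uniformly on bounded subsets of $\mathbb C_+$; and*
$$|B_n(Nt^{-1/a})|\le e^{-N\{q(t)+\epsilon\}},\qquad0<t\le1+\epsilon.$$

*(ii) For each $\ell\in(0,\lambda)$ there is $\epsilon>0$ with the following property. If $\Phi$ is holomorphic on $\mathbb C_+$, $|\Phi|\le1$, and $|\Phi(Nt^{-1/a})|\le e^{-N\{q(t)-\epsilon\}}$ for $\epsilon\le t\le1-\epsilon$, then*
$$\log|\Phi(s)|\le-\ell\operatorname{Re}s\,/(1+|s|/N)^2,\qquad s\in\mathbb C_+.$$

*Proof.* (i) Choose an admissible $\nu$ and $\kappa\in(0,1)$ with $m(\nu)+12\kappa<\ell$. Let $\nu^{(l)}$ be the image of the restriction of $\nu$ to $[1/l,1]$ under $y\mapsto\lfloor ly\rfloor/l$. It is a finite measure with finite support, and $m(\nu^{(l)})\le m(\nu)$.

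By Fatou's lemma, $\liminf U^{\nu^{(l)}}(w_l)\ge U^\nu(w)$ whenever $w_l\to w>0$. By compactness we can thus fix $l$ such that $U^{\nu^{(l)}}\ge Q-\kappa$ on $[\kappa,1]$. Add a mass at the point 1 to obtain a measure $\nu'$ with $m(\nu')=\ell-12\kappa$.

Let $(y_j)$ list, with multiplicity, the atoms of
$$\lceil N\nu'\rceil+\lceil N\rceil\nu_\kappa+\lceil2\kappa N\rceil\nu_1,$$
where in the first term each mass is rounded up. By (16), $2\sum_j y_j/N\to\ell$, and the potential of this measure is at least $N(Q+\kappa)$ on $(0,2]$. Define
$$B_n(s)=\prod_j\frac{1-sy_j/N}{1+sy_j/N}.$$
Then $-\log|B_n(N/w)|$ is this potential, which gives the last property with $\epsilon=\min(\kappa,2^a-1)$. Each factor is bounded by 1 and lies within $2|s|y_j/N$ of 1. On bounded sets, $\log B_n(s)=-2s\sum_j y_j/N+O(N^{-2})$. The other properties follow.

(ii) We may assume $\Phi\not\equiv0$. The function $U(w)=-N^{-1}\log|\Phi(N/w)|$ is nonnegative and superharmonic on $\mathbb C_+$. With $\kappa=\epsilon^{1/a}$, it satisfies $U\ge Q-\epsilon$ on $[\kappa,1]$, because $q\le\epsilon$ on $[1-\epsilon,1]$.

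The balayage of a nonnegative superharmonic function on a compact set is the Green potential of a measure carried by that set. It is dominated by the function, and equals it at each point where the set is not thin (Armitage and Gardiner, 2001, Chapters 5 and 7). A planar segment is thin at none of its points. So there is a measure $\nu$ on $[\kappa,1]$ with $U^\nu\le U$ on $\mathbb C_+$ and $U^\nu\ge Q-\epsilon$ on $[\kappa,1]$.

By (16), $\nu+\epsilon\nu_1+\nu_\kappa$ is admissible. Hence $m(\nu)\ge\lambda-4\epsilon-4\kappa\ge\ell$ if $\epsilon$ is small. For $0<y\le1$,
$$\log\Big|\frac{w+y}{w-y}\Big|=-\frac12\log\Big(1-\frac{4y\operatorname{Re}w}{|w+y|^2}\Big)\ge\frac{2y\operatorname{Re}w}{(1+|w|)^2}.$$
Thus $U(w)\ge\ell\operatorname{Re}w/(1+|w|)^2$. Take $w=N/s$. ∎

**Lemma 4.** *Let $\ell>0$ and $\sigma\ge0$.*

*(i) Suppose that $G$ is holomorphic on $\mathbb C_+$, that $|G(s)|\le C(1+|s|)^C$, and that $|A-e^{-\ell s}G(s)|\le|s|^\sigma$. Then $|A|\,\ell^\sigma\|V^\sigma\|\le1$.*

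*(ii) Let $v>\ell^\sigma\|V^\sigma\|$ and let $k>\sigma$ be an integer. There are $\kappa\in(0,1)$ and a bounded holomorphic function $G$ on $\mathbb C_+$, continuous on $\overline{\mathbb C}_+$ and real on $(0,\infty)$, such that*
$$E(s)=\chi_\kappa(e^{-\ell s})^k\{1-e^{-\ell s}G(s)\}\quad\text{satisfies}\quad|E(s)|\le v|s|^\sigma .$$
*If $\sigma=0$, one can take $G=0$ and $(1+\kappa)^k\le v$.*

*Proof.* If $\sigma=0$, part (i) follows by letting $s\to+\infty$, and part (ii) follows from (9). Let $\sigma>0$. By scaling, $v_0=\ell^\sigma\|V^\sigma\|$ is the norm of $V^\sigma$ on $L^2(0,\ell)$. Hats denote Laplace transforms.

(i) Let $\varphi\in C_c^\infty(0,\ell)$. The function $s^{-\sigma}(A-e^{-\ell s}G)$ is bounded by 1. By the Paley–Wiener theorem there is $\varphi_1\in L^2(0,\infty)$ with $\|\varphi_1\|_2\le\|\varphi\|_2$ and
$$\hat\varphi_1=As^{-\sigma}\hat\varphi-e^{-\ell s}s^{-\sigma}G\hat\varphi .$$
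The first term is the transform of $AV^\sigma\varphi$. Since $\hat\varphi$ decays faster than any power of $|s|$, the function $s^{-\sigma}G\hat\varphi$ lies in $H^2(\operatorname{Re}s>1)$. So the second term is the transform of a function vanishing on $(0,\ell)$. Hence $\varphi_1=AV^\sigma\varphi$ on $(0,\ell)$, and $|A|v_0\le1$ by density.

(ii) Sarason's (1967) theorem states the following. If $\phi\in H^\infty$ and $\Theta$ is inner, the compression to $H^2\ominus\Theta H^2$ of multiplication by $\phi$ has norm $\min_{g\in H^\infty}\|\phi-\Theta g\|_\infty$.

Apply it with $\Theta=e^{-\ell s}$ and $\phi(s)=\Gamma(\sigma)^{-1}\int_0^\ell t^{\sigma-1}e^{-st}dt$. The Laplace transform identifies the compression with $V^\sigma$ on $L^2(0,\ell)$. So there is $g\in H^\infty$ with $|\phi-e^{-\ell s}g|\le v_0$. Moreover,
$$1-s^\sigma\phi(s)=e^{-\ell s}G_0(s),\qquad G_0(s)=\frac1{\Gamma(\sigma)}\int_0^\infty(\ell s+y)^{\sigma-1}e^{-y}dy .$$
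Thus $G_1=G_0+s^\sigma g$ satisfies
$$|G_1(s)|\le C(1+|s|)^\sigma,\qquad|1-e^{-\ell s}G_1(s)|\le v_0|s|^\sigma.$$
Averaging $G_1(s)$ with $\overline{G_1(\bar s)}$, we may take $G_1$ real on $(0,\infty)$.

Choose $\kappa$ with $(1+\kappa)^{k+1}v_0\le v$. For $\xi\in(0,1)$ put
$$G(s)=(1+\xi s)^{-k}e^{-\ell\xi}G_1(s+\xi).$$
This function is bounded and continuous on $\overline{\mathbb C}_+$. By (9), $|E(s)|\le C|s|^k$ for $|s|\le1$, with $C$ independent of $\xi$. So $|E(s)|\le v|s|^\sigma$ for $|s|\le r_0$, with $r_0>0$ independent of $\xi$. For $|s|\ge r_0$ and $\xi$ small enough,
$$|1-e^{-\ell s}G(s)|\le\min(2,k\xi|s|)+v_0(|s|+\xi)^\sigma\le(1+\kappa)v_0|s|^\sigma.$$
The first bound in (9) completes the proof. ∎

**Lemma 5.** *Let $W_n$ be as in (10).*

*(i) $W_n$ is nondecreasing and tends to $r^\sigma$ locally uniformly on $(0,\infty)$. For large $n$, we have $W_n(r)\ge r^{\sigma+1}/2$ for $r\le1$, and $W_n(r)\le C(1+r)^{\sigma+1}$ for all $r$.*

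*(ii) Let $v'>v>0$ and $C_0>0$. There are $\xi>0$ and $r_1\ge1$ such that, for large $n$, the inequality $y\le v'W_n(r)$ holds for all pairs $(r,y)$ which satisfy the three conditions*
$$y\le C_0\min(1,r^{\sigma+2});\qquad y\le vr^\sigma+\xi\ \text{ if }r\le r_1;\qquad y\le v\ \text{ if }\sigma=0 .$$

*Proof.* (i) This follows from the uniform convergence theorem and Potter's bounds (Bingham, Goldie and Teugels, 1989, Theorems 1.5.2 and 1.5.6). These bounds apply as long as $Tr^{-a}\ge u_0$, for a fixed $u_0$. For larger $r$, the function $W_n$ can increase by at most a further factor $\omega(0)/\omega(u_0)$.

(ii) Let $r_0=\min\{1,v/(2C_0)\}$ and $\xi=(v'-v)r_0^\sigma/2$. Choose $r_1\ge1$ with $vr_1^\sigma>C_0$ if $\sigma>0$, and take $r_1=1$ if $\sigma=0$. The claim follows from the lower bound in (i) for $r\le r_0$, from uniform convergence for $r_0\le r\le r_1$, and from monotonicity for $r\ge r_1$. ∎

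**Lemma 6.** *For large $n$, the event (12) has probability at least $1-e^{-\sqrt N}$, uniformly in $\Omega$ and in $f\in\mathcal F(\Omega)$.*

*Proof.* We may assume $f(\pi)=1$. By (2), $|d\log f/d\log x|$ is uniformly bounded, and it is at most $(1+\delta)/2$ in a fixed neighbourhood of zero. Hence $\int f\le C$ and $f(x_j)\ge1/(Cn)$.

The Cauchy–Schwarz inequality gives $|D|^2\le D(0)^2\le n$. Also $|D(x)|\le D(0)\{\pi/(n'|x|)\}^J$ for $|x|\le\pi$. So $|D(x)|\le\sqrt n\,2^{-J}$ for $2\pi/n'\le|x|\le\pi$.

We have $\bar d_j=d_{-j}$ and
$$\mathbb E[d_j\bar d_l]=\int_{-\pi}^\pi f(x)D(x-x_j)\overline{D(x-x_l)}\,dx .$$
For the indices in use and their negatives, the windows $|x-x_j|<2\pi/n'$ are disjoint modulo $2\pi$. Thus $|\mathbb E[d_j\bar d_l]|\le Cn2^{-J}$ for $j\ne l$. On the $j$th window, $j\ge1$, we have $|\log\{f(x)/f(x_j)\}|\le C/j$. Hence, for $j\in\mathcal J_i$,
$$\big|\log\mathbb E|d_j|^2-\log f(x_j)\big|\le C/j\le CN^2/(ne^{-i/N})\le\tau_i/2 .$$

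Consider the real and imaginary parts of the variables $\sqrt2\,d_j/(\mathbb E|d_j|^2)^{1/2}$, $j\in\bigcup_i\mathcal J_i$. Their covariance matrix is within $Cn^32^{-J}=O(1/n)$ of the identity in Frobenius norm. By (15), we may treat them as independent standard normal variables at a cost $O(1/n)$ in probability.

The variables $\gamma_{\rm E}+\log(|d_j|^2/\mathbb E|d_j|^2)$ are then independent and centred, with variance $\pi^2/6$. By Chebyshev's inequality, (12) fails with probability at most
$$O(1/n)+C\sum_i(m_i\tau_i^2)^{-1}\le CN^5e^{-2\sqrt N}.\qquad∎$$

**Lemma 7.** *Let $\epsilon\in(0,1/4)$. The following bounds hold for large $n$, uniformly over the $f\in\mathcal F(\Omega)$ which satisfy (14). Here $h=\alpha-H$.*

*(i) $|\alpha|\le\omega((1-2\epsilon)N)+e^{-c_1N}$ for some $c_1>0$.*

*(ii) If $\Omega$ is a sector or a thin domain of positive width, then $|h(tN)|\le e^{-N\{q(t)-o(1)\}}$ uniformly for $\epsilon\le t\le1-\epsilon$.*

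*Proof.* If $\beta<\infty$, then $\log\tilde L(x)$ is within $Kx^\beta/\beta$ of its limit at zero. So $h$ has a primitive $g$ with $|\log f(x_*e^{-u})-g(u)|\le Ce^{-\beta u}$. The right side is zero if $\beta=\infty$. By the intermediate value theorem, the average of $g$ over the $i$th block equals $g(u_i)$ for some $u_i\in[i/N,(i+1)/N]$. Then (14) gives
$$|g(u_i)|\le Ce^{\sqrt N}e^{-Nq(u_i/N)}.\tag{18}$$

(i) Take one point $u_i$ just above $(1-2\epsilon)N$ and another just below $(1-\epsilon)N$. By (18) and the mean value theorem, $|h(u)|\le e^{-c_1N}$ at some $u$ between them. At that point $|H(u)|\le\omega((1-2\epsilon)N)$.

(ii) Let $u=tN\in[i/N,(i+1)/N)$ and $d=\lceil2N/\log N\rceil$. Let $P$ be the polynomial of degree at most $d$ which interpolates $g$ at the points $y_l=u_{i+2l}$, $0\le l\le d$. These points and $u$ lie in an interval $I$ of length $(2d+1)/N\le1$, and $|y_l-y_{l'}|\ge|l-l'|/N$. Differentiating Lagrange's formula gives
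$$|P'(u)|\le\max_l|g(y_l)|\sum_{l=0}^d\frac{dN(2d+1)^{d-1}}{l!\,(d-l)!}\le N(6e)^d\max_l|g(y_l)|\le e^{-N\{q(t)-o(1)\}},$$
where the last step uses (18) and $d=o(N)$.

By Rolle's theorem, $P'$ interpolates $h$ at $d$ points of $I$. Hence $|h(u)-P'(u)|\le\sup_I|h^{(d)}|/d!$. For large $n$, the discs of radius $\sqrt N$ centred on $I$ lie in $\Omega$, where $|h|\le1+\omega(0)$. Cauchy's inequality bounds the last quantity by $CN^{-d/2}\le Ce^{-N}$. Since $q\le1/2$, this proves (ii). ∎
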